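# Minimax rates for covariate-assisted sentiment analysis with arbitrarily large lexicons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariate-assisted word embeddings let the sentiment of a word depend on who uses it. The convergence rate of Xu, Dai and Wang (2021) for this method is driven by the number of parameters, and it gives no information once the lexicon is as large as the sample. We show that the same estimator converges at a rate that does not deteriorate with the lexicon size, the embedding dimension or the number of sentiment levels. The lexicon size is replaced by an explicit effective size. For example, with $L\ge2$ covariates, low noise and a target of bounded penalty, the regret is $O(n^{-L/(L+1)})$ for every lexicon, under only a second moment condition on the documents. For the hinge loss and every noise exponent, we prove a minimax lower bound that matches the new rate up to constants whenever the lexicon is at least as large as its effective size.

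**MSC2020 subject classifications:** Primary 62H30; secondary 62C20.

**Keywords and phrases:** Metric entropy, minimax rate, ordinal regression, sentiment analysis, word embeddings.

## 1. Introduction

Sentiment analysis predicts an ordered rating from a text, and is often treated as margin-based ordinal regression [2]. Since different groups of writers use the same word differently, Xu, Dai and Wang [1] rescale each word embedding by one factor per covariate and fit the factors under a ridge penalty. Using the sieve theory of [3], their main theorem bounds the estimation error by

$$
\Big(\frac{D_1}{n}\log\frac n{D_1}\Big)^{1/(2-\gamma)},\qquad D_1=\max\Big\{p+d\sum_{l=1}^Lm_l,\ K\prod_{l=1}^Lm_l\Big\}. \tag{1.1}
$$

Here $n$ is the sample size, $d$ the lexicon size, $p$ the embedding dimension, $K$ the number of sentiment levels, $m_l$ the number of levels of the $l$-th covariate, and $\gamma\in[0,1]$ a variance exponent. Lexicons are large. The Yelp study in [1] has about 7,800 word features and 33,000 training reviews, so two binary covariates already bring $D_1$ close to $n$.

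In the literature, there are three general routes to a better bound. The first is VC theory under Tsybakov's noise condition [4, 5], where Hanneke, Wang and Xu [6] recently removed the logarithm by means of a new learner. The VC dimension of the model is still at least linear in $d$. The second is the theory of kernel machines [7, 8]. It is dimension-free but uses only a Hilbert norm of the coefficients, and under a trace condition alone it gives the rate $n^{-1/2}$. The third is sparse estimation. For least squares over $\ell_q$ balls, $0<q\le1$, with normalized columns, Raskutti, Wainwright and Yu [9] obtain the rate $(\log d/n)^{1-q/2}$. For Lipschitz losses with norm penalties, see [10].

In this paper, we show that the estimator of [1], without modification, does better than these routes suggest. We replace $D_1\log(n/D_1)$ in (1.1) by

$$
\prod_lm_l+d\log\Big(1+\frac{s_n}d\Big)\sum_lm_l\ \le\ \prod_lm_l+s_n\sum_lm_l ,
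$$

where $s_n$ is an effective lexicon size. For $\gamma=1$, $L\ge2$ and documents with a bounded second moment, $s_n$ has order $n^{1/(L+1)}$. The rate is then $n^{-L/(L+1)}$ for all $d$, $p$ and $K$. With two covariates and $d\ge n$ this is $n^{-2/3}$, whereas (1.1) and the VC bounds are trivial, and the kernel and $\ell_1$ rates above have exponent $1/2$. We also prove that the new rate is minimax optimal when $s_n\le d$.

Several ingredients are known. That a ridge penalty on entry-wise factors acts as a sparsity penalty is shown by Hoff [11] and, for groups, by Kolb et al. [12]. Ledent, Alves and Lei [13] derive generalization bounds from such quasi-norms by treating large components parametrically and small ones through a norm. For scalar coefficients and $L=2$, our entropy exponent is that of Ball and Pajor [14] for convex hulls. We use localization [15] in an offset form [16]. The main new step is an entropy bound for sums of rank-one tensors against arbitrarily correlated word counts, which pays no logarithm for locating the important words.

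Section 2 describes the estimator and the geometry of its penalty. Section 3 gives the improved rate, and Section 4 establishes its optimality. Section 5 is a short summary, and all proofs are in the Appendix.

## 2. Methodology

### 2.1. Preambles

We observe $n$ independent copies $(\boldsymbol x_i,\boldsymbol t_i,y_i)$ of $(\boldsymbol x,\boldsymbol t,y)$. The response $y$ lies in $\{1,\dots,K\}$, and the document $\boldsymbol t$ has word counts $B_1(\boldsymbol t),\dots,B_d(\boldsymbol t)$. The covariate $\boldsymbol x$ lies in $\prod_{l=1}^L\{1,\dots,m_l\}$, where $m_l\ge2$, and we call its values cells. Put

$$
S=\sum_lm_l,\qquad \overline M=\prod_lm_l\ge S .
$$

The embeddings $\boldsymbol e_1,\dots,\boldsymbol e_d\in\mathbb R^p$ are fixed. The model $\mathcal F$ of [1] consists of all $\boldsymbol f=(f_1,\dots,f_{K-1})$ with

$$
f_k=g+\beta_{0,k}(\boldsymbol x),\qquad g(\boldsymbol x,\boldsymbol t)=\sum_{j=1}^d(\boldsymbol\beta^T\boldsymbol e_j)B_j(\boldsymbol t)\prod_{l=1}^Lw^{(l)}_{x_l,j}, \tag{2.1}
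$$

and $\beta_{0,K-1}\le\dots\le\beta_{0,1}$. We identify $\boldsymbol f$ with its parameters. The penalty is $J(\boldsymbol f)=\|\boldsymbol\beta\|_2^2+\|\boldsymbol W\|_F^2$, where $\boldsymbol W$ collects all the $w^{(l)}_{i,j}$. The intercepts are neither penalized nor bounded.

Let $\operatorname{sgn}(u)$ be $1$ for $u>0$ and $-1$ otherwise, and write $y^{(k)}=\operatorname{sgn}(y-k)$ and $\operatorname{av}_k=(K-1)^{-1}\sum_{k=1}^{K-1}$. The loss $V$ is non-negative, non-increasing and 1-Lipschitz. With $\bar V(y,\boldsymbol f)=\operatorname{av}_kV(y^{(k)}f_k)$, the estimator $\widehat{\boldsymbol f}$ is any minimizer over $\mathcal F$ of

$$
\frac1n\sum_{i=1}^n\bar V\big(y_i,\boldsymbol f(\boldsymbol x_i,\boldsymbol t_i)\big)+\lambda J(\boldsymbol f). \tag{2.2}
$$

### 2.2. Sparsity induced by the penalty

Write $g=\sum_j\Theta_j(\boldsymbol x)z_j(\boldsymbol t)$, where

$$
z_j(\boldsymbol t)=\|\boldsymbol e_j\|_2B_j(\boldsymbol t),\qquad \Theta_j(\boldsymbol x)=\frac{\boldsymbol\beta^T\boldsymbol e_j}{\|\boldsymbol e_j\|_2}\prod_lw^{(l)}_{x_l,j},
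$$

and $\Theta_j=0$ if $\boldsymbol e_j=0$. Each $\Theta_j$ is an $m_1\times\dots\times m_L$ tensor of rank at most one. Order the covariates so that $m=m_1$ is the largest $m_l$, and let $\boldsymbol x^{(i)}=(i,1,\dots,1)$.

**Lemma 1.** *Let $J>0$ and $Q=J/(L+1)$.*

*(a) If $J(\boldsymbol f)\le J$, then $\sum_j\|\Theta_j\|_F^{2/L}\le Q^{(L+1)/L}$.*

*(b) Let $1\le s\le d$ be an integer, and let $\boldsymbol v$ be a unit vector with $|\boldsymbol v^T\boldsymbol e_j|\ge\rho>0$ for $j\le s$. If $\sum_{i=1}^mc_{ij}^2\le\rho^2Q^{L+1}s^{-L}$ for each $j\le s$, then some $(\boldsymbol\beta,\boldsymbol W)$ of penalty at most $J$ gives $g(\boldsymbol x^{(i)},\boldsymbol t)=\sum_{j\le s}c_{ij}B_j(\boldsymbol t)$ for all $i\le m$.*

Part (a), a version of the observation in [11, 12], says that only a few words can have a large effect. Part (b) is a converse, used for the lower bounds.

## 3. Theory

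Let $\eta_k=\mathbb E(y^{(k)}\mid\boldsymbol x,\boldsymbol t)$. Let $\boldsymbol f^0$ be the ideal sentiment function, which minimizes the $V$-risk and has $\operatorname{sgn}f_k^0=\operatorname{sgn}\eta_k$. The regret of [1] and the normalized excess mean absolute error are

$$
e(\boldsymbol f,\boldsymbol f^0)=\operatorname{av}_kP(\operatorname{sgn}f_k\ne\operatorname{sgn}f_k^0),\qquad
e_M(\boldsymbol f,\boldsymbol f^0)=\operatorname{av}_k\mathbb E\big[|\eta_k|I(\operatorname{sgn}f_k\ne\operatorname{sgn}f_k^0)\big].
$$

Let $e_V(\boldsymbol f,\boldsymbol f^0)=\mathbb E\bar V(y,\boldsymbol f)-\mathbb E\bar V(y,\boldsymbol f^0)$. As in [1], fix $T$ with $V(y^{(k)}f^0_k)\le T$ almost surely, and put $V^T=\min(V,T)$. Define $\bar V^T$ accordingly, and set

$$
h_{k,\boldsymbol f}=V^T(y^{(k)}f_k)-V(y^{(k)}f_k^0),\qquad \bar h_{\boldsymbol f}=\operatorname{av}_kh_{k,\boldsymbol f},\qquad e_{V^T}(\boldsymbol f,\boldsymbol f^0)=\mathbb E\bar h_{\boldsymbol f}.
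$$

We assume throughout that $\boldsymbol f^0$ remains optimal after truncation, that is, $\mathbb Eh_{k,\boldsymbol f}\ge0$. This always holds for the hinge loss with $T=2$ and for the $\psi$-loss with $T=1$.

**Assumption A.** There is $\boldsymbol f^*\in\mathcal F$ with $e_V(\boldsymbol f^*,\boldsymbol f^0)\le\xi_n$ and $J(\boldsymbol f^*)\le J^*$, where $J^*>0$.

**Assumption B.** There are $\alpha\ge0$, $\gamma\in[0,1]$ and $a_1,a_2\ge1$ such that, for all $\boldsymbol f\in\mathcal F$,

$$
e(\boldsymbol f,\boldsymbol f^0)\le a_1e_{V^T}(\boldsymbol f,\boldsymbol f^0)^\alpha,\qquad \operatorname{av}_k\mathbb Eh_{k,\boldsymbol f}^2\le a_2e_{V^T}(\boldsymbol f,\boldsymbol f^0)^\gamma. \tag{3.1}
$$

These are the assumptions of [1], with $J^*$ used as in the proof given there. The version of (3.1) in [1] concerns variances and small excess risks. It implies ours after a change of constants, because $|h_{k,\boldsymbol f}|\le T$ and $(\mathbb Eh_{k,\boldsymbol f})^2\le T\,\mathbb Eh_{k,\boldsymbol f}$. That paper displays the variance condition with the index $k$ but applies it to the averaged loss. Theorem 1 covers both readings.

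Next, order the words so that $\sigma_j^2=\mathbb Ez_j(\boldsymbol t)^2$ is non-increasing. Fix $\kappa\ge1$, and let $R>0$ satisfy

$$
\sum_{j\ge i}\sigma_j^2\le R^2i^{1-\kappa},\qquad i=1,\dots,d. \tag{3.2}
$$

For $\kappa=1$ this says only that $\mathbb E\sum_jz_j^2\le R^2$. The sum $\sum_jz_j^2$ is the quantity $\|\boldsymbol E_{\boldsymbol t}\|_F^2$, which the proof in [1] treats as bounded. Larger values of $\kappa$ describe a Zipf-type decay $\sigma_j^2=O(j^{-\kappa})$. Nothing is assumed about correlations between words.

Put $\nu=L+\kappa-1$ and $\theta=\gamma/(2-\gamma)$. The *effective lexicon size* is

$$
s_n=\Big\{\frac{R^2(J^*)^{L+1}}{S}\Big(\frac nS\Big)^\theta\Big\}^{1/(\nu+\theta)}. \tag{3.3}
$$

With $D_0=\overline M+Sd$, define

$$
D_n'=\overline M+Sd\log\Big(1+\frac{s_n}d\Big),\qquad D_n''=D_0\log\Big(\mathrm e+\frac n{D_0}\Big).
$$

**Theorem 1.** *Suppose that Assumptions A and B and (3.2) hold, and that $\nu>1$. Let $D_n$ be either $D'_n$ or $D_n''$, and put $\epsilon_n^2=(D_n/n)^{1/(2-\gamma)}$. There are constants $a_3,a_4$, depending only on $L,\kappa,T,a_2$, with the following property. If $\lambda J^*\ge a_3\epsilon_n^2$ and $\delta_n^2\ge\epsilon_n^2+\xi_n+\lambda J^*$, then*

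$$
\mathbb E\,e_{V^T}(\widehat{\boldsymbol f},\boldsymbol f^0)\le a_4\delta_n^2
$$

*and*

$$
P\big(e(\widehat{\boldsymbol f},\boldsymbol f^0)>a_1(a_4\delta_n^2)^\alpha\big)\le2\exp\Big(-\frac{n\delta_n^{4-2\gamma}}2\Big)+\exp\Big(-\frac{n\delta_n^2}{3T^*}\Big).
$$

*Here $T^*$ is the essential supremum of $(\bar V-\bar V^T)(y,\boldsymbol f^*)$, and the last term is zero if $T^*=0$. Moreover:*

*(i) For $D_n=D_n''$, every $\lambda\ge0$ is allowed, and neither (3.2) nor $\nu>1$ is needed.*

*(ii) Suppose that (3.1) holds only with $\mathbb E\bar h_{\boldsymbol f}^2$ in place of $\operatorname{av}_k\mathbb Eh_{k,\boldsymbol f}^2$. Then all conclusions hold with $\overline M$ replaced by $\overline MK\log(\mathrm e+n/(\overline MK))$ in $D_n'$, and by $\overline MK$ in $D_0$.*

Since $\overline MK+Sd\le2D_1$, the choice $D_n''$ recovers (1.1) under either reading of the variance condition. The improvement comes from

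$$
D_n'\le\overline M+Ss_n ,
$$

whose right side involves none of $d$, $p$ and $K$, and has no logarithm. The condition $\nu>1$ excludes only $L=\kappa=1$. For fixed $m_l$, $R$ and $J^*$, the rate is

$$
\epsilon_n^2=O\big(n^{-\nu/((2-\gamma)\nu+\gamma)}\big),
$$

uniformly in $d$, $p$ and $K$. For $\gamma=1$ this is $O(n^{-1+1/(L+\kappa)})$.

In the basic low-noise case, the tuning parameter can be chosen without knowing $J^*$.

**Corollary 1.** *Let $L\ge2$, and let Assumption B and (3.2) hold with $\alpha=\gamma=\kappa=1$. Put $\lambda_n=(R^2S^{L-1}/n^L)^{1/(L+1)}$. For every $\lambda\ge2a_3\lambda_n$,*

$$
\mathbb E\,e(\widehat{\boldsymbol f},\boldsymbol f^0)\le C\Big(\inf_{\boldsymbol f\in\mathcal F}\big\{e_V(\boldsymbol f,\boldsymbol f^0)+\lambda J(\boldsymbol f)\big\}+\frac{\overline M}n\Big),
$$

*where $C$ depends only on $L,T,a_1,a_2$.*

## 4. Optimality for the hinge loss

We now take $V(u)=(1-u)_+$, the loss implemented in [1], with $T=2$ and $f^0_k=\operatorname{sgn}\eta_k$. We use Tsybakov's noise condition [4] in the following form: for all functions $U_k(\boldsymbol x,\boldsymbol t)$ with values in $[0,1]$,

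$$
\operatorname{av}_k\mathbb EU_k\le A\big(\operatorname{av}_k\mathbb E|\eta_k|U_k\big)^\gamma, \tag{4.1}
$$

where $A\ge1$. For $\gamma=0$ this is no restriction, and for $\gamma=1$ it says that $|\eta_k|\ge1/A$.

Condition (4.1) implies Assumption B by a standard calculation. Let $[f_k]$ be $f_k$ clipped to $[-1,1]$, and take $U_k=|f_k^0-[f_k]|/2$. Then $h_{k,\boldsymbol f}=2y^{(k)}f_k^0U_k$, so $\mathbb Eh_{k,\boldsymbol f}=2\mathbb E|\eta_k|U_k$ and $h_{k,\boldsymbol f}^2\le4U_k$. A sign error forces $U_k\ge1/2$. Hence (3.1) holds with $\alpha=\gamma$, $a_1=2A$ and $a_2=4A$, and also $e_M\le e_{V^T}$.

Let $\mathcal P$ be the set of distributions that satisfy (3.2), condition (4.1) with $A=2$, and Assumption A with $\xi_n=0$.

**Theorem 2.** *Let $\gamma\in[0,1]$ and $\nu>1$. Suppose that some unit vector $\boldsymbol v$ satisfies $\|\boldsymbol e_j\|_2\le Rj^{(1-\kappa)/2}\le2|\boldsymbol v^T\boldsymbol e_j|$ for all $j$. Put*

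$$
r_n=\min\Big\{1,\ \frac{\overline M+S\min(s_n,d)}n\Big\}^{1/(2-\gamma)} .
$$

*Then, with the infimum taken over all estimators,*

$$
\inf_{\tilde{\boldsymbol f}}\sup_{P\in\mathcal P}\mathbb E\,e(\tilde{\boldsymbol f},\boldsymbol f^0)\ge c\,r_n^\gamma,\qquad
\inf_{\tilde{\boldsymbol f}}\sup_{P\in\mathcal P}\mathbb E\,e_M(\tilde{\boldsymbol f},\boldsymbol f^0)\ge c\,r_n .
$$

*If $s_n\le d$, the estimator $\widehat{\boldsymbol f}$ with $\lambda=a_3(D_n'/n)^{1/(2-\gamma)}/J^*$ satisfies $\mathbb E\,e\le Cr_n^\gamma$ and $\mathbb E\,e_M\le Cr_n$ uniformly over $\mathcal P$. The constants $c,C>0$ depend only on $L$ and $\kappa$.*

Thus, for large lexicons, the dependence of Theorem 1 on each of $n$, $S$, $\overline M$, $R$ and $J^*$ is optimal. In particular, for fixed $L,\kappa,R,J^*$, the excess error $e_M$ can tend to zero uniformly over $\mathcal P$ if and only if $\overline M=o(n)$, whatever $d$, $p$ and $K$ are.

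The hard distributions in Theorem 2 contain rare documents that repeat one word many times. The next result shows that excluding such documents does not improve the rate of $\widehat{\boldsymbol f}$ in Corollary 1, for any deterministic tuning.

**Theorem 3.** *Let $L\ge2$, $\gamma=\kappa=1$, $d\ge n\ge S$, and $\boldsymbol e_j=R\boldsymbol v$ for a unit vector $\boldsymbol v$. Suppose that $R^2(J^*)^{L+1}\ge4(L+1)^{L+1}$ and $\lambda_nJ^*\le1$. For every $\lambda>0$ there is $P\in\mathcal P$, with $\sum_jB_j(\boldsymbol t)\le1$ almost surely, such that*

$$
\mathbb E\,e(\widehat{\boldsymbol f},\boldsymbol f^0)\ge c\lambda_nJ^*,
$$

*where $c>0$ depends only on $L$.*

## 5. Summary

The ridge penalty in the covariate-assisted model limits the number of influential words. As a result, the estimator of [1] pays for an effective lexicon of size $s_n$, however large the actual lexicon is, and with the hinge loss this price is minimax optimal when $s_n\le d$.

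Some limits remain. When $s_n>d$, our upper and lower complexities differ by a factor of order at most $\log(1+s_n/d)$. The lower bounds concern the stated embeddings, and other embeddings may allow faster rates. The dependence of the constants on $L$ is not optimized. Finally, as in [1], the theory does not cover arbitrary stationary points of (2.2), although the proof of Theorem 1 applies to any point whose objective value is at most that of $\boldsymbol f^*$.

## Appendix

Write $P_n$ for the empirical measure and $\|h\|_n^2=P_nh^2$. Let $N(\varepsilon,\mathcal H)$ be the covering number of $\mathcal H$ in this norm, with arbitrary centers. Constants $C$ may change from line to line and depend only on $L,\kappa,T,a_2$, unless stated otherwise. We use four standard facts.

**(F1)** *Sudakov's inequality* [17]. If $G_i$ are independent standard normal variables and $w=\mathbb E_G\sup_{h\in\mathcal H}n^{-1/2}\sum_iG_ih(\boldsymbol x_i,\boldsymbol t_i)$, then $\log N(\varepsilon,\mathcal H)\le Cw^2/\varepsilon^2$.

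**(F2)** *Dudley's inequality* [17]. Let $\widehat\Phi=\mathbb E_\varsigma\sup_{\mathcal H}|n^{-1}\sum_i\varsigma_ih(\boldsymbol x_i,\boldsymbol t_i,y_i)|$, with independent random signs $\varsigma_i$, and let $\hat\varrho=\sup_{\mathcal H}\|h\|_n$. Then $\widehat\Phi\le Cn^{-1/2}\int_0^{\hat\varrho}\sqrt{1+\log N(\varepsilon,\mathcal H)}\,d\varepsilon$.

**(F3)** *Contraction and Talagrand's inequality* [15, 17]. Suppose that $|h|\le T$ and $Ph^2\le\varrho^2$ on $\mathcal H$, and let $\Phi=\mathbb E\widehat\Phi$. Then $\mathbb E\hat\varrho^2\le\varrho^2+8T\Phi$. Also, with probability at least $1-\mathrm e^{-u}$,
$$\sup_{\mathcal H}|(P_n-P)h|\le C\big(\Phi+\varrho\sqrt{u/n}+Tu/n\big).$$

**(F4)** *Polynomial classes* [18, 19]. Suppose that, at each input, the functions of a class are polynomials of degree at most $L$ in $D$ real parameters. Then the class has pseudo-dimension at most $CD$. Its composition with a monotone map into $[0,T]$ has entropy at most $CD\log(\mathrm e+1/\varepsilon)$ in $L_2$ of any probability measure.

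**Proof of Lemma 1.** (a) Let $q_{lj}=\sum_i(w^{(l)}_{i,j})^2$, so that $\|\Theta_j\|_F^2\le\|\boldsymbol\beta\|_2^2\prod_lq_{lj}$. Two applications of the arithmetic–geometric mean inequality give

$$
\sum_j\|\Theta_j\|_F^{2/L}\le\|\boldsymbol\beta\|_2^{2/L}\frac{\|\boldsymbol W\|_F^2}L\le Q^{(L+1)/L}.
$$

(b) Take $\boldsymbol\beta=\sqrt Q\,\boldsymbol v$. For $j\le s$, take $w^{(l)}_{1,j}=\sqrt{Q/s}$ when $l\ge2$, and

$$
w^{(1)}_{i,j}=\frac{c_{ij}}{\sqrt Q\,(\boldsymbol v^T\boldsymbol e_j)(Q/s)^{(L-1)/2}} .
$$

Set all other entries to zero. Then $g$ is as required. Since $\sum_i(w^{(1)}_{i,j})^2\le Q/s$, the penalty is at most $(L+1)Q=J$. □

Let $\mathcal G(J)$ be the set of functions $g$ in (2.1) with penalty at most $J$. Define

$$
\varphi(s)=d\log(1+s/d),\qquad s(J,\varepsilon)=\Big(\frac{R^2J^{L+1}}{S\varepsilon^2}\Big)^{1/\nu}.
$$

By concavity, $\varphi(cs)\le c\varphi(s)$ for $c\ge1$.

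**Lemma 2.** *Under (3.2), $\mathbb E\log N(\varepsilon,\mathcal G(J))\le CS\varphi(s(J,\varepsilon))$ for all $J,\varepsilon>0$.*

**Proof of Lemma 2.** We approximate each $g$ by an element of a finite set, and cover the residuals by (F1). Put

$$
s_*=s(J,\varepsilon),\quad s=\min(s_*,2d),\quad \tau^2=J^{L+1}s^{-L},\quad \zeta_0=(s/s_*)^{\nu/2}.
$$

The number $s$ need not be an integer. For $g\in\mathcal G(J)$ let $u_j=\|\Theta_j\|_F/\tau$. Lemma 1(a) gives

$$
\sum_ju_j^{2/L}\le s. \tag{A.1}
$$

Let $\hat\sigma_j^2=P_nz_j^2$ and $\hat R^2=\sum_{j\ge s}\hat\sigma_j^2$. By (3.2), $\mathbb E\hat R^2\le R^2s^{1-\kappa}$. Condition on the sample, and rank the words $j\ge s$ by decreasing $\hat\sigma_j$. Their ranks $\pi(j)\in\{1,2,\dots\}$ satisfy $\pi(j)\hat\sigma_j^2\le\hat R^2$.

*Step 1: approximation.* Call word $j$ *kept* in either of two cases:

- $j<s$, in which case we put $\zeta_j=\zeta_0(j/s)^{\kappa/2}$;
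- $j\ge s$, $u_j>1$ and $\pi(j)\le su_j^4$, in which case we put $\zeta_j=1$.

Let $q\ge1$ be an integer and $0<\zeta\le1$. A rank-one tensor of norm at most $q\tau$ is $q\tau$ times a tensor product of $L$ vectors from unit balls. Covering each ball at radius $\zeta/(Lq)$ gives a $\zeta\tau$-net of these tensors with at most $(3Lq/\zeta)^S$ elements. Fix such a net for each $(q,\zeta)$.

For a kept word, let $q_j=\lfloor u_j\rfloor+1$, and let $\tilde\Theta_j$ be a nearest point to $\Theta_j$ in the net for $(q_j,\zeta_j)$. For the other words, put $q_j=0$ and $\tilde\Theta_j=0$. Let $\tilde g=\sum_j\tilde\Theta_jz_j$.

*Step 2: counting the functions $\tilde g$.* Kept words have $q_j\le2\max(1,u_j)$, so (A.1) gives $\sum_jq_j^{2/L}\le8s$. A value $q\ge1$ is possible for $q_j$ only if $j<s$ or $\pi(j)\le sq^4$. It is therefore possible for at most $2sq^4$ words.

Choose $c_L$, depending only on $L$, such that $\sum_{q\ge1}3Lq^5\exp(-c_Lq^{2/L})\le1$. Put $\psi(q)=\{3Lq\exp(-c_Lq^{2/L})\}^S$. The expression in braces is at most one, so $\sum_qq^4\psi(q)\le1$. Summing over all possible sequences $(q_j)$,

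$$
\sum_{(q_j)}\prod_{j:q_j\ge1}(3Lq_j)^S\le\mathrm e^{8c_LSs}\prod_j\Big(1+\sum_{q\ge1\text{ possible for }j}\psi(q)\Big)\le\mathrm e^{8c_LSs+2s}.
$$

If there are $j_0$ words with $j<s$, then $\prod_{j<s}(s/j)=s^{j_0}/j_0!\le\mathrm e^s$. Hence $\prod_{j<s}\zeta_j^{-S}\le\zeta_0^{-Sd}\mathrm e^{\kappa Ss/2}$. The logarithm of the number of functions $\tilde g$ is therefore at most

$$
CSs+Sd\log(1/\zeta_0). \tag{A.2}
$$

*Step 3: the Gaussian width of the residuals.* Let $\Gamma_j=\Theta_j-\tilde\Theta_j$, and define Gaussian tensors by $X_j(\boldsymbol x)=n^{-1/2}\sum_{i:\boldsymbol x_i=\boldsymbol x}G_iz_j(\boldsymbol t_i)$. Then $\mathbb E_G\|X_j\|_F^2=\hat\sigma_j^2$, $\mathbb E_G\|X_j\|_F^4\le3\hat\sigma_j^4$, and

$$
n^{-1/2}\sum_iG_i(g-\tilde g)(\boldsymbol x_i,\boldsymbol t_i)=\sum_j\langle\Gamma_j,X_j\rangle\le\sum_j\|\Gamma_j\|_F\|X_j\|_F .
$$

We split the last sum into three parts and bound each uniformly in $g$.

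The words $j<s$ contribute at most $\tau\sqrt s\,(\sum_{j<s}\zeta_j^2\|X_j\|_F^2)^{1/2}$, by the Cauchy–Schwarz inequality.

Next take the words $j\ge s$ that are kept or have $u_j\le1$. They satisfy $\|\Gamma_j\|_F^2\le\tau^2\min(1,u_j^2)\le\tau^2u_j^{2/L}$. By (A.1), they contribute at most $\tau\sqrt s\,(\sum_{j\ge s}\|X_j\|_F^2)^{1/2}$.

The remaining words form a set $O$ on which $u_j>1$ and $u_j^4<\pi(j)/s$. By (A.1), $|O|\le s$. By Hölder's inequality, they contribute at most

$$
\tau s^{3/4}\Big(\sum_{j\in O}u_j^4\|X_j\|_F^4\Big)^{1/4}\le\tau\sqrt s\Big(\sum_{j\ge s}\pi(j)\|X_j\|_F^4\Big)^{1/4}.
$$

Since $\sum_{j\ge s}\pi(j)\hat\sigma_j^4\le\hat R^4$, the Gaussian width $w$ of $\{g-\tilde g:g\in\mathcal G(J)\}$ satisfies

$$
w\le\tau\sqrt s\Big\{\Big(\sum_{j<s}\zeta_j^2\hat\sigma_j^2\Big)^{1/2}+3\hat R\Big\}.
$$

*Step 4: averaging over the sample.* From $j^\kappa\le\kappa\sum_{i\le j}i^{\kappa-1}$ and (3.2), we get $\sum_{j<s}j^\kappa\sigma_j^2\le\kappa sR^2$. Hence $\sum_{j<s}\zeta_j^2\sigma_j^2\le\kappa\zeta_0^2R^2s^{1-\kappa}$. If $\zeta_0<1$, then $s=2d$ and $\hat R=0$. So in all cases

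$$
\mathbb Ew^2\le C\zeta_0^2\tau^2R^2s^{2-\kappa}=C\zeta_0^2R^2J^{L+1}s^{1-\nu}=CSs\varepsilon^2 .
$$

By (F1) and (A.2), $\mathbb E\log N(\varepsilon,\mathcal G(J))\le CSs+Sd\log(1/\zeta_0)\le CS\varphi(s_*)$. □

The next lemma adds the unbounded intercepts. Let $\mathcal H_k(J)=\{h_{k,\boldsymbol f}:J(\boldsymbol f)\le J\}$.

**Lemma 3.** *For $0<\varepsilon\le\varrho$,*

$$
\log N\big(\varepsilon,\{h\in\mathcal H_k(J):\|h\|_n\le\varrho\}\big)\le\log N(\varepsilon/2,\mathcal G(J))+C\overline M\log(\mathrm e\varrho/\varepsilon).
$$

**Proof of Lemma 3.** For $\boldsymbol c\in\mathbb R^{\overline M}$ put $h_{g,\boldsymbol c}=V^T(y^{(k)}(g+c_{\boldsymbol x}))-V(y^{(k)}f_k^0)$. Fix a center $g$ of an $\varepsilon/2$-cover of $\mathcal G(J)$. Since $V^T$ is 1-Lipschitz, it suffices to cover $\{h_{g,\boldsymbol c}:\|h_{g,\boldsymbol c}\|_n\le2\varrho\}$ at radius $\varepsilon/2$.

For each cell $\boldsymbol x$, define a bounded pseudo-metric on $\mathbb R$ by

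$$
d_{\boldsymbol x}(c,c')^2=\frac1n\sum_{i:\boldsymbol x_i=\boldsymbol x}\big\{V^T(y_i^{(k)}(g_i+c))-V^T(y_i^{(k)}(g_i+c'))\big\}^2,
$$

where $g_i=g(\boldsymbol x_i,\boldsymbol t_i)$. Each map $c\mapsto V^T(y_i^{(k)}(g_i+c))$ is monotone. Therefore

$$
d_{\boldsymbol x}(c,c'')^2\ge d_{\boldsymbol x}(c,c')^2+d_{\boldsymbol x}(c',c'')^2\qquad\text{for }c\le c'\le c''. \tag{A.3}
$$

In each cell, take a maximal $\varepsilon/(2\overline M^{1/2})$-separated set. It is finite by (A.3), and we number its points in increasing order. Rounding every $c_{\boldsymbol x}$ to this grid moves $h_{g,\boldsymbol c}$ by at most $\varepsilon/2$. The rounded functions are thus within $5\varrho$ of each other.

By (A.3), grid points with index vectors $\boldsymbol i,\boldsymbol i'\in\mathbb Z^{\overline M}$ give functions at squared distance at least $\|\boldsymbol i-\boldsymbol i'\|_1\varepsilon^2/(4\overline M)$. So the index vectors that occur lie in an $\ell_1$ ball of radius $\overline Mu$ about any one of them, where $u=100\varrho^2/\varepsilon^2$. Their number is at most

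$$
\mathrm e^{\overline M}\Big(\sum_{i\in\mathbb Z}\mathrm e^{-|i|/u}\Big)^{\overline M}\le\{\mathrm e(1+2u)\}^{\overline M}.\qquad\square
$$

**Lemma 4.** *Let $\mathcal H$ be a class of functions bounded in absolute value by $T$. Let $b,c_0\in(0,1]$, $r>0$ and $\Delta=nb^2r^2\ge1$. Suppose that a random non-increasing function $H\ge0$ satisfies*

$$
\log N\big(\varepsilon,\{h\in\mathcal H:\|h\|_n\le\varrho\}\big)\le H(\varepsilon)+C_0\Delta\log(\mathrm e\varrho/\varepsilon)\qquad(0<\varepsilon\le\varrho)
$$

*and $\int_0^r\sqrt{\mathbb EH(\varepsilon)}\,d\varepsilon\le C_0r\sqrt\Delta$. Then for each $u\ge0$, with probability at least $1-\mathrm e^{-u}$,*

$$
|(P_n-P)h|\le c_0bPh^2+C\Big(br^2+\frac u{nb}\Big)\qquad\text{for all }h\in\mathcal H,
$$

*where $C$ depends only on $c_0,C_0,T$.*

**Proof of Lemma 4.** Fix $\varrho\ge r$, and let $\Phi$ and $\hat\varrho$ refer to $\{h\in\mathcal H:Ph^2\le\varrho^2\}$. Monotonicity gives $\mathbb EH(r)\le C_0^2\Delta$. By (F2), the Cauchy–Schwarz inequality and (F3),

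$$
\Phi\le\frac C{\sqrt n}\,\mathbb E\Big[\int_0^r\sqrt{H(\varepsilon)}\,d\varepsilon+\hat\varrho\sqrt{H(r)}+\hat\varrho\sqrt\Delta\Big]\le Cbr\big(\varrho+\sqrt{T\Phi}\big).
$$

Solving for $\Phi$ and using $br\le\varrho$ gives $\Phi\le Cbr\varrho$.

Apply (F3) with $\varrho_i^2=2^ir^2$ and confidence parameter $u+i+1$, for $i\ge0$. With probability at least $1-\mathrm e^{-u}$, for all $i$,

$$
\sup_{Ph^2\le\varrho_i^2}|(P_n-P)h|\le\frac{c_0b\varrho_i^2}4+C\Big(br^2+\frac{u+i+1}{nb}\Big)\le\frac{c_0b\varrho_i^2}2+C'\Big(br^2+\frac u{nb}\Big).
$$

The last step uses $1/(nb)\le br^2$ and $C(i+1)\le c_02^i/4+C''$. For a given $h$, the least $i$ with $Ph^2\le\varrho_i^2$ has $\varrho_i^2\le r^2+2Ph^2$, which proves the claim. □

**Proof of Theorem 1.** Write $\delta=\delta_n^2$. Since $e_{V^T}\le T$, we may assume $\delta\le1$. Put $b=\delta^{1-\gamma}$ and $c_0=1/(2a_2)$. We first treat $D_n=D_n'=\overline M+S\varphi(s_n)$.

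*Step 1: entropy at the critical radius.* By (3.3), $R^2(J^*)^{L+1}/S=s_n^\nu(Ss_n/n)^\theta$. Also $\epsilon_n^{2\gamma}=(D_n/n)^\theta$. Since $D_n\ge S\varphi(s_n)$, $s_n/\varphi(s_n)\le1+s_n/d$ and $\theta\le\nu$,

$$
s(J^*,\epsilon_n^\gamma)=s_n(Ss_n/D_n)^{\theta/\nu}\le s_n(1+s_n/d).
$$

It follows that $\varphi(s(J^*,\epsilon_n^\gamma))\le2\varphi(s_n)$.

Let $\chi=\delta/\epsilon_n^2\ge1$. For integers $i\ge0$, set

$$
J_i=2^i\chi J^*,\qquad r_i^2=2^i\delta^\gamma,\qquad\Delta_i=nb^2r_i^2=2^i\chi^{2-\gamma}D_n .
$$

Because $\nu\ge L\ge1$,

$$
s(J_i,r_i)=2^{iL/\nu}\chi^{(L+1-\gamma)/\nu}s(J^*,\epsilon_n^\gamma)\le2^i\chi^{2-\gamma}s(J^*,\epsilon_n^\gamma).
$$

Thus $S\varphi(s(J_i,r_i))\le2\Delta_i$. By Lemma 2, the function $H(\varepsilon)=\log N(\varepsilon/2,\mathcal G(J_i))$ satisfies

$$
\mathbb EH(\varepsilon)\le C\Delta_i(r_i/\varepsilon)^{2/\nu}\qquad(0<\varepsilon\le r_i).
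$$

As $\nu>1$, we obtain $\int_0^{r_i}\sqrt{\mathbb EH}\le Cr_i\sqrt{\Delta_i}$. Together with Lemma 3 and $\overline M\le\Delta_i$, this shows that Lemma 4 applies to $\mathcal H_k(J_i)$, with constants independent of $i$ and $k$.

*Step 2: a uniform deviation bound.* Fix $k$. Apply Lemma 4 for every $i$, with confidence parameter $u+i+1$. We have $br_i^2=2^i\delta$, and $(i+1)/(nb)\le2^i\delta$ because $nb\delta\ge D_n\ge1$. The least $i$ with $J(\boldsymbol f)\le J_i$ satisfies $2^i\delta\le\delta+2\epsilon_n^2J(\boldsymbol f)/J^*$. So there is a constant $a_3$ such that, with probability at least $1-\mathrm e^{-u}$,

$$
|(P_n-P)h_{k,\boldsymbol f}|\le c_0bPh_{k,\boldsymbol f}^2+a_3\Big(\delta+\frac{\epsilon_n^2J(\boldsymbol f)}{J^*}+\frac u{nb}\Big)\quad\text{for all }\boldsymbol f\in\mathcal F. \tag{A.4}
$$

Let $Z_k$ be the least $u\ge0$ for which (A.4) holds, and let $Z=\operatorname{av}_kZ_k$. Then $P(Z_k>u)\le\mathrm e^{-u}$. Hence $\mathbb EZ\le1$ and, by convexity, $\mathbb E\mathrm e^{Z/2}\le2$. This avoids a union bound over $k$.

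Average (A.4) over $k$, with $u=Z_k$. Using (3.1), the inequality $\delta^{1-\gamma}v^\gamma\le\delta+v$ for $v\ge0$, and $\lambda J^*\ge a_3\epsilon_n^2$, we get

$$
|(P_n-P)\bar h_{\boldsymbol f}|\le\tfrac12P\bar h_{\boldsymbol f}+\lambda J(\boldsymbol f)+\Xi\quad\text{for all }\boldsymbol f\in\mathcal F, \tag{A.5}
$$

where $\Xi=(a_3+1)\delta+a_3Z/(nb)$.

*Step 3: comparison with $\boldsymbol f^*$.* Let $\Omega=P_n(\bar V-\bar V^T)(y,\boldsymbol f^*)\ge0$. Then

$$
\mathbb E\Omega=e_V(\boldsymbol f^*,\boldsymbol f^0)-e_{V^T}(\boldsymbol f^*,\boldsymbol f^0)\le\xi_n .
$$

Since $V^T\le V$ and $\widehat{\boldsymbol f}$ minimizes (2.2),

$$
P_n\bar h_{\widehat{\boldsymbol f}}+\lambda J(\widehat{\boldsymbol f})\le P_n\bar h_{\boldsymbol f^*}+\lambda J^*+\Omega .
$$

Applying (A.5) to both $\widehat{\boldsymbol f}$ and $\boldsymbol f^*$ yields

$$
\tfrac12e_{V^T}(\widehat{\boldsymbol f},\boldsymbol f^0)\le\tfrac32\xi_n+2\lambda J^*+\Omega+2\Xi. \tag{A.6}
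$$

Taking expectations proves the first bound. Markov's and Chernoff's inequalities give

$$
P(Z\ge nb\delta)\le2\exp(-n\delta^{2-\gamma}/2),\qquad P(\Omega\ge2\delta)\le\exp\{-n\delta/(3T^*)\}.
$$

Outside these events, the right side of (A.6) is at most $C\delta$. The first inequality in (3.1) now gives the probability bound.

*Step 4: the choice $D_n''$ and statement (i).* Absorb $\boldsymbol\beta^T\boldsymbol e_j$ into $w^{(1)}_{\cdot,j}$. At each input, $y^{(k)}f_k$ is then a polynomial of degree at most $L$ in $D_0$ parameters. By (F4), the whole class $\{h_{k,\boldsymbol f}:\boldsymbol f\in\mathcal F\}$ has entropy at most $H(\varepsilon)=CD_0\log(\mathrm e+1/\varepsilon)$.

Take $r^2=\delta^\gamma\ge\delta^{2-\gamma}\ge D_0/n$ and $\Delta=n\delta^{2-\gamma}\ge D_n''$. Then

$$
\int_0^r\sqrt{H(\varepsilon)}\,d\varepsilon\le Cr\sqrt{D_0\log(\mathrm e+1/r)}\le Cr\sqrt\Delta .
$$

Lemma 4 gives (A.4) without the term in $J(\boldsymbol f)$. So (A.5) and Step 3 hold for every $\lambda\ge0$.

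*Step 5: statement (ii).* We apply Lemma 4 directly to the functions $\bar h_{\boldsymbol f}$. Regard $h_{k,\boldsymbol f}$ as a function of $(\boldsymbol x,\boldsymbol t,y,k)$, under the product of $P_n$ and the uniform law of $k$. By Jensen's inequality, a cover in this $L_2$ norm yields a cover of the averages in $\|\cdot\|_n$.

There are $\overline M(K-1)$ intercepts, so Step 4 applies with $D_0=\overline MK+Sd$. For $D'_n$, first cover $\mathcal G(J)$, and then apply (F4) to the intercepts with $g$ fixed. This bounds the entropy of $\{\bar h_{\boldsymbol f}:J(\boldsymbol f)\le J\}$ by

$$
\log N(\varepsilon/2,\mathcal G(J))+C\overline MK\log(\mathrm e+1/\varepsilon).
$$

The entropy integrals of the two terms are bounded as in Steps 1 and 4, respectively. Thus (A.4) holds for $\bar h_{\boldsymbol f}$, and (A.5) and Step 3 follow as before. □

**Proof of Corollary 1.** For $\gamma=\kappa=1$, (3.3) gives $Ss_n/n=\lambda_nJ^*$. Take any $\boldsymbol f^*\in\mathcal F$, and put $\xi_n=e_V(\boldsymbol f^*,\boldsymbol f^0)$ and $J^*=J(\boldsymbol f^*)+2a_3\overline M/(n\lambda)$. Then

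$$
a_3D_n'/n\le a_3\overline M/n+a_3\lambda_nJ^*\le\lambda J^* .
$$

Theorem 1 and (3.1) give $\mathbb E\,e(\widehat{\boldsymbol f},\boldsymbol f^0)\le C(\xi_n+\lambda J^*)$. Now take the infimum over $\boldsymbol f^*$. □

**Proof of Theorem 2.** The upper bounds follow from Theorem 1, the calculation after (4.1), Jensen's inequality and $e,e_M\le1$. For the lower bounds we use Assouad's method [20].

*Step 1: a hypercube of distributions.* Let $o_0,\dots,o_N$ be distinct values of $(\boldsymbol x,\boldsymbol t)$, and put

$$
\delta=\min\{1,N/(2n)\}^{1/(2-\gamma)},\qquad\mu=\delta^\gamma,\qquad\eta=\delta^{1-\gamma}.
$$

For $\boldsymbol\omega\in\{-1,1\}^N$, define $P_{\boldsymbol\omega}$ as follows. The point $o_0$ has mass $1-\mu$ and label $K$. For $i\ge1$, the point $o_i$ has mass $\mu/N$, and its label is $K$ with probability $(1+\eta\omega_i)/2$ and $1$ otherwise.

To check (4.1), let $U'$ and $U''$ be the contributions of $\{o_1,\dots,o_N\}$ and of $o_0$ to $\operatorname{av}_k\mathbb EU_k$. Since $U'\le\mu$ and $\mu^{1-\gamma}=\eta^\gamma$, we have $U'\le(\eta U')^\gamma$. Also $U''\le(U'')^\gamma$. So (4.1) holds with $A=2$.

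If $\boldsymbol\omega$ and $\boldsymbol\omega'$ differ in one coordinate, the Hellinger affinity of $P_{\boldsymbol\omega}$ and $P_{\boldsymbol\omega'}$ is

$$
1-\frac\mu N\big(1-\sqrt{1-\eta^2}\big)\ge1-\frac{\mu\eta^2}N\ge1-\frac1{2n}.
$$

The $n$-fold products have affinity at least $1/2$. The two error probabilities of any test between them sum to at least half the squared affinity, and hence to at least $1/8$.

For uniform $\boldsymbol\omega$, every estimator therefore has $\operatorname{sgn}\tilde f_k(o_i)\ne\omega_i$ with probability at least $1/16$, for each $k$ and each $i\ge1$. Thus

$$
\max_{\boldsymbol\omega}\mathbb E\,e\ge\delta^\gamma/16,\qquad\max_{\boldsymbol\omega}\mathbb E\,e_M\ge\delta/16. \tag{A.7}
$$

It remains to place large hypercubes inside $\mathcal P$.

*Step 2: intercepts.* Take the empty document in each cell, so that $N=\overline M-1\ge\overline M/2$. Condition (3.2) is trivial, and the intercepts reproduce $\boldsymbol f^0$ with zero penalty.

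*Step 3: words.* Let $c_1=\{16(L+1)^{L+1}\}^{-1/\nu}$ and $s=\lfloor\min(d,c_1s_n)\rfloor$. If $s=0$, then $Ss_n\le\overline M/c_1$ and Step 2 suffices. Otherwise, put

$$
N=(m-1)s\ge\frac{c_1S\min(d,s_n)}{4L}.
$$

Let $\boldsymbol t^{(j)}$ consist of $n_0=\lfloor\mu^{-1/2}\rfloor\ge\mu^{-1/2}/2$ copies of word $j$. Take $o_1,\dots,o_N$ to be the pairs $(\boldsymbol x^{(i)},\boldsymbol t^{(j)})$ with $i<m$ and $j\le s$. Take $o_0$ to be the empty document in cell $\boldsymbol x^{(m)}$.

For $j\le s$ we have $\sigma_j^2=\mu n_0^2\|\boldsymbol e_j\|_2^2/s\le R^2j^{1-\kappa}/s$, and the other $\sigma_j$ vanish. So (3.2) holds, since sorting the $\sigma_j$ can only decrease the tail sums.

Put $c_{ij}=\omega_{ij}/n_0$ for $i<m$, and $c_{mj}=0$. As $\mu\le(Ss_n/n)^\theta$, (3.3) and $s\le c_1s_n$ give

$$
\sum_ic_{ij}^2\le4S\mu\le4R^2(J^*)^{L+1}s_n^{-\nu}\le\frac{R^2s^{1-\kappa}}4\Big(\frac{J^*}{L+1}\Big)^{L+1}s^{-L}.
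$$

So Lemma 1(b) applies with $\rho=Rs^{(1-\kappa)/2}/2$. Take intercept $1$ in cell $\boldsymbol x^{(m)}$ and $0$ elsewhere. The resulting $\boldsymbol f^*$ equals $\boldsymbol f^0$ on the support and has $J(\boldsymbol f^*)\le J^*$. Hence $P_{\boldsymbol\omega}\in\mathcal P$.

Applying (A.7) to the larger of the two hypercubes completes the proof. □

**Proof of Theorem 3.** We show that a small $\lambda$ fits noise and a large $\lambda$ discards informative words. The constants $c_2,c_3>0$ below depend only on $L$.

*Case 1: $\lambda\le c_2\lambda_n$.* Let $s=\lceil n/m\rceil$ and $N=ms\in[n,2n]$. Let $(\boldsymbol x,\boldsymbol t)$ be uniform on the $N$ pairs formed by a cell $\boldsymbol x^{(i)}$ and a single word $j\le s$. Independently, let $y=K$ with probability $3/4$ and $y=1$ otherwise. Then $f_k^0\equiv1$ and $P\in\mathcal P$.

The majority vote at each point, with values $\pm1$, minimizes the empirical hinge loss separately at every point and for every $k$. By Lemma 1(b), it can be realized with penalty at most $(L+1)(ms^L/R^2)^{1/(L+1)}\le C/\lambda_n$. So the empirical risk of $\widehat{\boldsymbol f}$ exceeds this minimum by at most $Cc_2$.

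Let $\mathcal U$ be the set of points that are observed exactly once, and with label $1$. Then $\mathbb E|\mathcal U|=(n/4)(1-1/N)^{n-1}\ge n/(4\mathrm e)$. Each pair of a point in $\mathcal U$ and an index $k$ with $\hat f_k>0$ there adds at least $1/(n(K-1))$ to the excess. Hence $e(\widehat{\boldsymbol f},\boldsymbol f^0)\ge(|\mathcal U|-Cc_2n)/N$. Choosing $c_2=1/(8\mathrm eC)$ gives

$$
\mathbb E\,e(\widehat{\boldsymbol f},\boldsymbol f^0)\ge\frac1{16\mathrm e}\ge\frac{\lambda_nJ^*}{16\mathrm e}.
$$

*Case 2: $\lambda>c_2\lambda_n$.* Let $Q=J^*/(L+1)$ and $s=\lfloor(R^2Q^{L+1}/4)^{1/L}\rfloor$. The hypotheses give $1\le s\le n\le d$. Put $\mu=c_3\lambda_nJ^*$, with $c_3\le1/20$, and fix $\boldsymbol x=\boldsymbol x^{(1)}$. With probability $\mu$, let the document be a uniformly chosen single word $j\le s$, and let $y=1$. Otherwise let the document be empty, and let $y=K$. Lemma 1(b), with $c_{1j}=-2$, all other $c_{ij}=0$ and intercept $1$, shows that $P\in\mathcal P$.

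With probability at least $1/2$, the fraction of non-empty documents in the sample is at most $2\mu$. On this event, comparison with $f_k\equiv1$ shows that the minimum of (2.2) is at most $4\mu$. This has two consequences.

First, $\operatorname{av}_k(1-\hat\beta_{0,k}(\boldsymbol x^{(1)}))_+\le4\mu/(1-2\mu)<1/4$. So at least half of these intercepts are at least $1/2$.

Second, $J(\widehat{\boldsymbol f})\le4\mu/\lambda\le4c_3J^*/c_2$. A word with $|\hat g|\ge1/2$ has $\|\hat\Theta_j\|_F\ge1/(2R)$. By Lemma 1(a), the number of such words is at most $\{4R^2(4c_3Q/c_2)^{L+1}\}^{1/L}$. This is at most $s/2$ when $c_3$ is small enough.

On this event, therefore, $\hat f_k>0$ for at least half of the indices $k$ at each of at least half of the $s$ words, while $f^0_k=-1$ there. It follows that $\mathbb E\,e(\widehat{\boldsymbol f},\boldsymbol f^0)\ge\mu/8$. □

## References

[1] Xu, S., Dai, B., and Wang, J. (2021). Sentiment analysis with covariate-assisted word embeddings. *Electronic Journal of Statistics*, 15(1), 3015–3039.

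[2] Wang, J., Shen, X., Sun, Y., and Qu, A. (2016). Classification with unstructured predictors and an application to sentiment analysis. *Journal of the American Statistical Association*, 111(515), 1242–1253.

[3] Shen, X., and Wong, W. H. (1994). Convergence rate of sieve estimates. *The Annals of Statistics*, 22(2), 580–615.

[4] Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32(1), 135–166.

[5] Massart, P., and Nédélec, É. (2006). Risk bounds for statistical learning. *The Annals of Statistics*, 34(5), 2326–2366.

[6] Hanneke, S., Wang, H., and Xu, M. (2026). Optimal learning under Tsybakov noise. *arXiv:2608.08416*.

[7] Blanchard, G., Bousquet, O., and Massart, P. (2008). Statistical performance of support vector machines. *The Annals of Statistics*, 36(2), 489–531.

[8] Steinwart, I., and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, 35(2), 575–607.

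[9] Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10), 6976–6994.

[10] Alquier, P., Cottet, V., and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *The Annals of Statistics*, 47(4), 2117–2144.

[11] Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Computational Statistics & Data Analysis*, 115, 186–198.

[12] Kolb, C., Müller, C. L., Bischl, B., and Rügamer, D. (2023). Smoothing the edges: Smooth optimization for sparse regularization using Hadamard overparametrization. *arXiv:2307.03571*.

[13] Ledent, A., Alves, R., and Lei, Y. (2025). Generalization bounds for rank-sparse neural networks. *arXiv:2510.21945*.

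[14] Ball, K., and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, London Mathematical Society Lecture Note Series 158, 25–32.

[15] Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *The Annals of Statistics*, 33(4), 1497–1537.

[16] Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*, 1260–1285.

[17] Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[18] Anthony, M., and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

[19] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 217–232.

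[20] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
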